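\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Singular fold products and the mixing of mixtures of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite mixture of copulas generates geometrically ergodic Markov chains as soon as one component is $\rho$-mixing and one is absolutely regular. We show that this fails for mixtures over a continuous parameter. We construct a continuous family of symmetric copulas, each with $\phi_2\le\eps$, whose average against any atomless distribution has $\beta_n=1$ for all $n$. For symmetric $\rho$-mixing components, a convex integrability condition on the two-step densities restores geometric ergodicity exactly when it forces them into $L^p$ for some $p>1$. The example comes from a theorem that prescribes which fold products of symmetric copulas are singular. That theorem also gives two symmetric copulas with $\phi_m\le\eps$ whose average has $\beta_n\ge(1-2^{1-m})^n$. Finally, we show that finite mixtures do not preserve interlaced $\rho$-mixing, which answers a question of Longla.
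\end{abstract}

\section{Introduction}

This work starts from the theorem on mixtures in Longla (2013) \cite[Theorem 8]{L13}. A convex combination of finitely many copulas is exponentially $\rho$-mixing when one of its components is. It is geometrically ergodic when, in addition, some component is absolutely regular. Longla and Peligrad (2012) \cite{LP} had treated symmetric components, and Longla (2015) \cite{L15} showed that $\phi$-mixing also passes from one component to the mixture. We ask whether the number of components has to be finite, and how much speed a mixture can lose.

The bounds on $\beta_m$ and $\phi_m$ in \cite{L15} use the fact that a component of weight $a$ is selected $m$ times in a row with probability $a^m$. Such repetitions never occur when the component is drawn from an atomless distribution. Mixtures of this kind are a standard source of copulas (Nelsen (2006) \cite[Section 3.2]{Nelsen}), and they arise in simulation when a tuning parameter is redrawn at each step. One might expect repetitions to be unnecessary for reversible components. Indeed, $\rho_1$ is a convex function of the copula, and an irreducible aperiodic reversible chain is geometrically ergodic exactly when $\rho_1<1$ \cite{RR,LP}. We will see that they are necessary.

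\subsection{Definitions}

\subsubsection{Copulas and Markov chains}
Let $\lambda$ be Lebesgue measure on $I=[0,1]$. We identify a copula $C$ with the probability measure it defines on $I^2$. Its transition kernel $P$ preserves $\lambda$, and is self-adjoint on $L^2(\lambda)$ when $C$ is symmetric. The fold product $A*B$ corresponds to composition of kernels, so the $n$-th power $C^n$ is the law of $(X_0,X_n)$ for the stationary chain generated by $C$. We write $\Pi$ for the independence copula and for its operator.

The measure $A*B*A'$ is obtained from $B$ by moving the two coordinates independently with $\lambda$-preserving kernels. This operation fixes $\Pi$, which gives the following fact.
\begin{enumerate}
\item[(F)] If $B$ has a nonzero absolutely continuous part, or has a density in $L^p$, then so does $A*B*A'$. Moreover, $A*B*A'$ is at least as close to $\Pi$ in total variation as $B$ is.
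\end{enumerate}
Throughout, ``has a density'' means that there is no singular part.

\subsubsection{Convex sums}
Let $\Theta\subset I$ be a Borel set, let $(C_\theta)_{\theta\in\Theta}$ be a measurable family of copulas, and let $\Lambda$ be a probability measure on $\Theta$. The \emph{convex sum} is $C_\Lambda=\int C_\theta\,\Lambda(d\theta)$. A \emph{word} is a sequence $w=(\theta_1,\dots,\theta_n)$ with $n\ge1$, and its \emph{factors} are the words $(\theta_i,\theta_{i+1},\dots,\theta_j)$. Put $C_w=C_{\theta_1}*\dots*C_{\theta_n}$. By Fubini's theorem,
\begin{equation}\label{words}
C_\Lambda^n=\int_{\Theta^n}C_w\,\Lambda^{\otimes n}(dw).
\end{equation}

A \emph{Young function} is a convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. We call it \emph{nearly linear} if $\liminf_{t\to\infty}t^{-p}\Phi(t)=0$ for every $p>1$. An example is $t\log^+t$.

\subsubsection{Dependence coefficients}
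For the stationary chain generated by $C$,
\[
\beta_n=\sup_{D\subset I^2}|C^n(D)-\Pi(D)|,\qquad \rho_n=\|P^n-\Pi\|_{2\to2},
\]
\[
\phi_n=\operatorname*{ess\,sup}_x\ \sup_{B\subset I}|P^n(x,B)-\lambda(B)|,
\]
where $D$ and $B$ are Borel sets. Any other continuous marginal gives the same coefficients. We call $C$ absolutely regular, $\rho$-mixing or $\phi$-mixing when the corresponding sequence tends to $0$. We call it geometrically ergodic when $\beta_n\to0$ exponentially fast. One has $\beta_n\le\phi_n$, and
\begin{equation}\label{doeblin}
C^m\ge(1-\eps)\Pi\quad\Longrightarrow\quad \phi_{jm}\le\eps^j\ \text{ and }\ \rho_{jm}\le\eps^j .
\end{equation}
The interlaced coefficient $\rho_n^*$ is the supremum of the maximal correlations between $(X_s)_{s\in S}$ and $(X_t)_{t\in T}$, over sets $S,T\subset\mathbb Z$ at distance at least $n$. We will use the Cs\'aki--Fischer theorem \cite[Chapter 6]{Brad}: if the pairs $(Y_k,Z_k)$ are independent, then the maximal correlation of $(Y_k)_k$ and $(Z_k)_k$ is the supremum of the maximal correlations of the pairs.

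\medskip
Several earlier results are related to ours. Singular measures with absolutely continuous convolution squares are classical; see Hewitt and Zuckerman (1966) \cite{HZ} and Stromberg (1968) \cite{Str}. Here we have to control all products in a continuum of kernels at once. For finite reversible chains, Ding and Peres (2013) \cite{DP} and Hermon and Kozma (2020) \cite{HK} showed that bounded changes of weights can change the order of the mixing time. Monta\~n\`a-L\'opez et al.\ (2026) \cite{ML} found sums of rapidly mixing quantum generators that mix slowly. Those papers measure the loss against the size of the system. We measure it against the rates of the components, with no restriction on size.

In this paper we show that absolute regularity can disappear in a convex sum, and we find the integrability threshold that prevents this for symmetric $\rho$-mixing components. Section 2 contains the main construction (Theorem \ref{main}). Section 3 gives the threshold (Corollary \ref{threshold}), the results on finite mixtures, and two applications.

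\section{Symmetric copulas with prescribed singular products}

\subsection{A finite block}

Fix $\ell\ge1$ and a finite field $\F$ whose size $q$ is a power of $2$. Let $V$ be the space of polynomial maps $\F^\ell\to\F^{\ell+1}$ of degree at most one in each of the variables $t_1,\dots,t_\ell$. The state space of the block is
\[
S=\{x=(x_0,\dots,x_\ell):x_i\in V\},\qquad |S|=q^{d},\qquad d=(\ell+1)^22^\ell .
\]
Let $U$ be the kernel that draws a uniform point of $S$. For $1\le j\le\ell$ and $a\in\F$, let $K_{j,a}(x,\cdot)$ be the uniform distribution on the states $y$ such that
\[
y_{j-1}=x_j\quad\text{and}\quad y_j=x_{j-1}\qquad\text{on the hyperplane }\{t_j=a\}.
\]
So $K_{j,a}$ exchanges two restrictions and resamples everything else. The relation between $x$ and $y$ is symmetric, and the admissible $y$ form a coset of a fixed subspace. Hence $K_{j,a}$ is a symmetric stochastic matrix, and $K_{j,a}U=UK_{j,a}=U$.

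The block uses the idea behind Shamir's secret sharing \cite{Sh}: a uniform affine function takes independent values at two distinct points. Two parallel hyperplanes therefore share no information, while hyperplanes in different directions meet.

\begin{lemma}\label{block}
\begin{enumerate}
\item $K_{j,a}K_{i,b}=U$ if $|i-j|\ge2$, or if $i=j$ and $a\ne b$.
\item $K_{j,a}K_{i,b}K_{j,c}=U$ if $|i-j|=1$.
\item Let $E(x)=\{y: y_\ell(t)=x_0(t)\text{ for some }t\in\F^\ell\}$. Then $U(x,E(x))\le1/q$, and $K_{1,a_1}\cdots K_{\ell,a_\ell}(x,E(x))=1$ for all $x$ and $a_1,\dots,a_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $R_{j,a}y$ be the restriction of $(y_{j-1},y_j)$ to $\{t_j=a\}$. For uniform $y$, the variables $R_{j,a}y$ and $R_{i,b}y$ are independent. When $|i-j|\ge2$, this is because they involve different coordinates. When $i=j$, it is because restriction to two parallel hyperplanes is a bijection from $V$ onto the set of pairs of restrictions, by linear interpolation. Now $K_{j,a}(x,\cdot)$ is the uniform law conditioned on a value of $R_{j,a}y$, and $K_{i,b}(y,\cdot)$ depends only on $R_{i,b}y$. Thus $K_{j,a}K_{i,b}=UK_{i,b}=U$.

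2. Suppose $i=j+1$, and let $x,y,z$ be the first three states. The coordinate $y_{j+1}$ is uniform, hence so is $z_j$. The coordinate $z_{j-1}$ is drawn afresh. So $(z_{j-1},z_j)$ is uniform on $V^2$, and the third step depends on nothing else. For $i=j-1$, use $y_{j-2}$, $z_{j-1}$ and $z_j$ in the same way.

3. For uniform $y$ and fixed $t$, the event $y_\ell(t)=x_0(t)$ has probability $q^{-\ell-1}$, and there are $q^\ell$ points $t$. On the other hand, $t=(a_1,\dots,a_\ell)$ lies on all the hyperplanes used in the product. The value $x_0(t)$ is therefore passed to coordinates $1,\dots,\ell$ in turn.
\end{proof}

\subsection{The construction}

Call a set $\cL$ of words over $\Theta$ \emph{admissible} if it is closed under reversal and under taking factors, and $\cL\cap\Theta^n$ is open in $\Theta^n$ for every $n$.

\begin{theorem}\label{main}
Let $\cL$ be admissible, let $\Phi$ be a nearly linear Young function, and let $0<\eps<1$. There are symmetric copulas $(C_\theta)_{\theta\in\Theta}$, continuous in $\theta$ for the uniform norm, and a Borel set $N\subset I^2$ with $\Pi(N)=0$, such that:
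\begin{enumerate}
\item $\rho_1(C_\theta)\le\eps$ for all $\theta$;
\item $C_w(N)=1$ for every $w\in\cL$;
\item for every word $w\notin\cL$, the copula $C_w$ has a density $c_w\ge1-\eps$, and $\int_I\Phi(c_w(x,y))\,dy\le\Phi(1)+\eps$ for almost all $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\cL$ is empty, take $C_\theta=\Pi$. Assume from now on that it is not.

\emph{Step 1: one box.} Let $O=O_1\times\dots\times O_\ell\subset\cL$, where the $O_j$ are nonempty and open in $\Theta$. Choose continuous functions $h_j:\Theta\to[0,1]$ with $\{h_j>0\}=O_j$. On the block with parameters $\ell$ and $q$, define the symmetric kernels
\[
Q_\theta=\frac1{\ell q}\sum_{j=1}^\ell\sum_{a\in\F}\big[h_j(\theta)K_{j,a}+(1-h_j(\theta))U\big].
\]
For $w=(\theta_1,\dots,\theta_n)$, put $Q_w=Q_{\theta_1}\cdots Q_{\theta_n}$. We claim that
\begin{align}
\|Q_\theta-U\|_{2\to2}&\le q^{-1/2}&&\text{for all }\theta,\label{b1}\\
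Q_w(x,E(x))&\ge\ell^{-\ell}h_1(\theta_1)\cdots h_\ell(\theta_\ell)>0&&\text{for all }w\in O,\ x\in S,\label{b2}\\
Q_w&\ge(1-1/q)\,U&&\text{for all }w\notin\cL.\label{b3}
\end{align}

Let $K_j=q^{-1}\sum_aK_{j,a}$. Lemma \ref{block} gives $(K_j-U)^2=q^{-2}\sum_a(K_{j,a}^2-U)$, which has norm at most $1/q$. Since $K_j-U$ is self-adjoint, (\ref{b1}) follows.

Next, write $Q_w=\mathbb E[M_1\cdots M_n]$ with independent random matrices $M_s$ defined as follows. Draw $(J_s,A_s)$ uniformly from $\{1,\dots,\ell\}\times\F$. Then let $M_s=K_{J_s,A_s}$ with probability $h_{J_s}(\theta_s)$, and $M_s=U$ otherwise. Restricting to the event that $J_s=s$ and $M_s=K_{s,A_s}$ for all $s$ gives (\ref{b2}), by part 3 of Lemma \ref{block}.

For (\ref{b3}), let $n'=\min(n,\ell+1)$. With probability at least $1-1/q$, we have $(J_s,A_s)\ne(J_{s+1},A_{s+1})$ for all $s<n'$. Suppose that this holds and that $M_1\cdots M_n\ne U$. Then no product of consecutive matrices $M_s$ equals $U$. In particular, $\theta_s\in O_{J_s}$ for all $s$. By part 1 of Lemma \ref{block}, the sequence $J_1,\dots,J_{n'}$ moves by steps $\pm1$. By part 2, it never turns back. Hence $n'\le\ell$, so $n=n'$, and $w$ or its reversal lies in $O_i\times\dots\times O_{i+n-1}$ for some $i$. Every word in this set is a factor of a word in $O$, so $w\in\cL$. This contradiction proves (\ref{b3}).

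\emph{Step 2: the product.} The set $\cL$ is a countable union of boxes as above. Fix the functions $h_j$ for each box, and list the boxes so that each occurs infinitely often. To the $k$-th entry attach a block $S_k$ with field size $q_k$, kernels $Q^{(k)}_\theta$ and sets $E_k(\cdot)$. Put $D_0=1$, $D_k=|S_1|\cdots|S_k|$ and $\Psi(t)=\Phi(t)/t$. The function $\Psi$ is nondecreasing. Choose the $q_k$ inductively so that
\begin{equation}\label{choice}
q_k\ge2^k\eps^{-2},\qquad \Psi(D_k)\le\eps2^{-k}q_k .
\end{equation}
To see that this is possible, note that $D_k=D_{k-1}q_k^d$, where $d$ does not depend on $q_k$. Since $\Phi$ is nearly linear, there are arbitrarily large $t$ with $\Psi(t)\le t^{1/(2d)}$. For such a $t$, take the power $q$ of $2$ with $D_{k-1}q^d\le t<D_{k-1}(2q)^d$. Then $\Psi(D_{k-1}q^d)\le D_{k-1}^{1/(2d)}\sqrt{2q}$, which gives (\ref{choice}) when $t$ is large.

Each $|S_k|$ is a power of $2$. Binary expansion therefore identifies $(I,\lambda)$, up to countable sets, with $\prod_kS_k$ under the uniform product measure. Write $x=(x^{(k)})_{k\ge1}$, and let $C_\theta$ be the symmetric copula with kernel $\bigotimes_kQ_\theta^{(k)}$. Then $C_w$ has kernel $\bigotimes_kQ_w^{(k)}$. The values of $C_\theta$ on the grid of mesh $1/D_k$ are polynomials in finitely many of the $h_j(\theta)$. Copulas are $1$-Lipschitz in each variable, so $\theta\mapsto C_\theta$ is continuous.

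\emph{Step 3: the three properties.} Property 1 follows from (\ref{b1}), (\ref{choice}) and the Cs\'aki--Fischer theorem.

Let $N$ be the set of $(x,y)$ such that $y^{(k)}\in E_k(x^{(k)})$ for infinitely many $k$. Since $\sum_k1/q_k<\infty$, Lemma \ref{block} gives $\Pi(N)=0$. Under $C_w$, the events $\{y^{(k)}\in E_k(x^{(k)})\}$ are independent. If $w\in\cL$, infinitely many of them have probability above one positive constant, because the bound in (\ref{b2}) does not involve $q$. The second Borel--Cantelli lemma gives property 2.

Let $w\notin\cL$ and fix $x$. By (\ref{b3}), $Q_w^{(k)}=(1-1/q_k)U+G_k/q_k$ for a stochastic matrix $G_k$. Choose between the two terms independently for each $k$. Let $\tau$ be the last index at which $G_k$ is chosen, with $\tau=0$ if it is never chosen. Then $\tau<\infty$ almost surely, $\mathbb P(\tau=k)\le1/q_k$ for $k\ge1$, and $\mathbb P(\tau=0)\ge1-\eps$.

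Given the choices, the blocks of $y$ are independent, and those after $\tau$ are uniform. So $y$ has a conditional density $g\le D_\tau$, with $g=1$ when $\tau=0$. It follows that $c_w(x,\cdot)=\mathbb Eg\ge1-\eps$. Also $\int\Phi(g)\le\Psi(D_\tau)\int g=\Psi(D_\tau)$. By Jensen's inequality and (\ref{choice}),
\[
\int_I\Phi(c_w(x,y))\,dy\le\mathbb E\,\Psi(D_\tau)\le\Phi(1)+\sum_{k\ge1}\frac{\Psi(D_k)}{q_k}\le\Phi(1)+\eps .
\]
This is property 3.
\end{proof}

\begin{remark}
For finite $\Theta$ this is a characterization. A set of words equals $\{w: C_w\text{ is singular}\}$ for some symmetric copulas if and only if it is closed under reversal and under taking factors. Necessity follows from transposition and (F).
\end{remark}

\section{Mixing rates of mixtures of copulas}

\subsection{A sufficient condition for convex sums}

The next lemma is known; it follows from \cite[Chapter 21]{Brad} and the comment after Theorem 4 in \cite{LP}. We include a direct proof.

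\begin{lemma}\label{known}
If $C$ is $\rho$-mixing and some power of $C$ has a nonzero absolutely continuous part, then $C$ is geometrically ergodic.
\end{lemma}

\begin{proof}
By (F), there is an $m$ such that $r=\rho_m<1$ and the absolutely continuous part of $C^m$ has a nonzero density $c$. Write $Q=P^m=K+R$, where $K$ has kernel $\min(c,1)$. Then $R$ preserves positivity, $0\le R1\le1$ and $\int R1<1$.

We claim that $\|R\|_{2\to2}<1$. Otherwise there are unit vectors $f_i\ge0$ with $\|Rf_i\|_2\to1$. Since $\|Rf_i\|_2^2\le\|Qf_i\|_2^2\le1-(1-r^2)\operatorname{Var}f_i$, we get $f_i\to1$ in $L^2$. Then $\|R1\|_2=1$, a contradiction.

Put $s=\max(r,\|R\|_{2\to2})<1$. We have
\[
Q^n-\Pi=(R^n-R^n\Pi)+\sum_{i=0}^{n-1}R^iK(Q^{n-1-i}-\Pi).
\]
The operators $R^n$ and $R^n\Pi$ correspond to positive measures on $I^2$ of mass at most $s^n$. The sum has Hilbert--Schmidt norm at most $ns^{n-1}$. Thus $\beta_{mn}\le s^n+ns^{n-1}$, and the sequence $\beta_n$ is nonincreasing.
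\end{proof}

\begin{theorem}\label{positive}
Suppose that $C_\theta$ is $\rho$-mixing for all $\theta$ in a set of positive $\Lambda$-measure.
\begin{enumerate}
\item The convex sum $C_\Lambda$ is exponentially $\rho$-mixing.
\item Suppose also that, for all $\theta$ in a possibly different set of positive measure, $C_\theta$ is symmetric and some power of $C_\theta$ has a density in $L^p(I^2)$ with $p>1$. The power and $p$ may depend on $\theta$. Then $C_\Lambda$ is geometrically ergodic.
\end{enumerate}
\end{theorem}

\begin{proof}
1. There are $m$, $r<1$ and a set $A$ with $\Lambda(A)>0$ on which $\rho_m(C_\theta)\le r$. Let $\theta\in A$, and let $f$ be a complex unit vector of $L^2$ with mean zero. Choose $z$ with $|z|=1$ and $\langle P_\theta f,f\rangle=z|\langle P_\theta f,f\rangle|$. Then
\[
1-r\le\|P_\theta^mf-z^mf\|_2\le m\|P_\theta f-zf\|_2\le m\sqrt{2-2|\langle P_\theta f,f\rangle|}.
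\]
Integration gives $|\langle P_\Lambda f,f\rangle|\le1-\Lambda(A)(1-r)^2/(2m^2)$. The spectral radius is at most the numerical radius, so $\limsup_n\rho_n(C_\Lambda)^{1/n}<1$.

2. We show that a part of each $P_\theta$ lies in a fixed ball of a Schatten class. This property survives averaging.

By (F) we may increase the power, and we may also decrease $p$. Densities can be chosen jointly measurable in $(\theta,x,y)$, as limits of dyadic averages. So there are an even $m$, an integer $d\ge2$, a constant $B$ and a new set $A$ with $\Lambda(A)>0$ such that the following holds with $p=d/(d-1)$. For $\theta\in A$, the copula $C_\theta$ is symmetric and $C_\theta^m$ has a density $k_\theta$ with $\iint k_\theta^p\le B^p/2$. By Markov's inequality,
\[
G_\theta=\{x:\|k_\theta(x,\cdot)\|_p\le B\}
\]
has measure at least $1/2$. Regarding indicators as multiplication operators, put
\[
T_\theta=P_\theta\mathbf 1_{G_\theta},\qquad H_\theta=\mathbf 1_{G_\theta}P_\theta^m\mathbf 1_{G_\theta}.
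\]

H\"older's inequality gives $\|H_\theta\|_{d\to\infty}\le B$, and symmetry gives $\|H_\theta\|_{1\to p}\le B$. By the Riesz--Thorin theorem, $H_\theta$ maps $L^{d/j}$ to $L^{d/(j-1)}$ with norm at most $B$, for $j=1,\dots,d$. So $H_\theta^d$ has a kernel bounded by $B^d$. The positive semidefinite operator $H_\theta$ is therefore compact, and its eigenvalues $\mu_1\ge\mu_2\ge\dots$ satisfy $\sum_j\mu_j^{2d}\le B^{2d}$.

Let $\|f\|_2=1$ and $g=\mathbf 1_{G_\theta}f$. The spectral measure of $g$ for $P_\theta$ has mass at most $1$, so Jensen's inequality gives
\[
\|T_\theta f\|_2^m=\langle P_\theta^2g,g\rangle^{m/2}\le\langle P_\theta^mg,g\rangle=\langle H_\theta f,f\rangle .
\]
By the min--max principle, the singular values of $T_\theta$ satisfy $s_j^m\le\mu_j$. Hence the Schatten norm $(\sum_js_j^{2dm})^{1/(2dm)}$ of $T_\theta$ is at most $B^{1/m}$.

This norm is the supremum of $|\operatorname{tr}(T_\theta F)|$ over finite rank operators $F$ in the dual unit ball. The same bound thus holds for the weak integral $T=\int_AT_\theta\,\Lambda(d\theta)$, and $K=(T^*T)^{dm/2}$ is a Hilbert--Schmidt operator. It is nonzero, because $\langle T1,1\rangle\ge\Lambda(A)/2$. For $f\ge0$ we have $0\le Tf\le P_\Lambda f$, and also $0\le T^*f\le P_\Lambda f$ by symmetry on $A$. So $0\le Kf\le P_\Lambda^{dm}f$. Therefore $C_\Lambda^{dm}$ has a nonzero absolutely continuous part, and Lemma \ref{known} applies.
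\end{proof}

\subsection{Sharpness of the condition}

\begin{theorem}\label{negative}
Let $\Phi$ be a nearly linear Young function and $0<\eps<1$. There is a continuous family $(C_\theta)_{\theta\in I}$ of symmetric copulas with the following properties.
\begin{enumerate}
\item For every $\theta$, we have $\rho_1(C_\theta)\le\eps$ and $\phi_{2n}(C_\theta)\le\eps^n$ for all $n$. Moreover, $C_\theta^2$ has a density $c\ge1-\eps$ with $\iint\Phi(c)\le\Phi(1)+\eps$.
\item For every atomless $\Lambda$, we have $\beta_n(C_\Lambda)=1$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cL_0$ be the set of words over $I$ in which no two adjacent letters are equal. It is admissible, so Theorem \ref{main} applies. Since $(\theta,\theta)\notin\cL_0$, that theorem and (\ref{doeblin}) give the first statement. If $\Lambda$ is atomless, then $\Lambda^{\otimes n}$-almost every word is in $\cL_0$. By (\ref{words}), $C_\Lambda^n(N)=1$, whereas $\Pi(N)=0$.
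\end{proof}

With $\Phi(t)=t\log^+t$, the mutual information of $X_0$ and $X_2$ is at most $\eps$ under every component. Even this does not make the convex sum absolutely regular.

\begin{corollary}\label{threshold}
Let $\Phi$ be a Young function. Let $\mathcal C_\Phi$ be the class of symmetric $\rho$-mixing copulas $C$ such that $C^2$ has a density $c$ with $\iint\Phi(c)<\infty$. The following are equivalent:
\begin{enumerate}
\item $\liminf_{t\to\infty}t^{-p}\Phi(t)>0$ for some $p>1$;
\item every convex sum of members of $\mathcal C_\Phi$ is geometrically ergodic;
\item every convex sum of members of $\mathcal C_\Phi$ is absolutely regular.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{positive} shows that 1 implies 2, and 2 clearly implies 3. Theorem \ref{negative} shows that 3 fails when 1 fails.
\end{proof}

In part 2 of Theorem \ref{positive}, symmetry cannot be dropped. Nor can the conclusion be raised to $\phi$-mixing, even when all components are $\phi$-mixing at a common rate.

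\begin{proposition}\label{limits}
Let $\Lambda$ be uniform on $(0,1]$.
\begin{enumerate}
\item There is a measurable family of copulas with $C_\theta^2=\Pi$ for all $\theta$ and $\beta_n(C_\Lambda)=1$ for all $n$.
\item There is a measurable family of symmetric copulas with densities such that every $C_\theta^3$ has a density with values in $[1/4,7]$, and $\phi_n(C_\Lambda)=1$ for all $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Write $\cL_0$ as a countable union of nonempty open boxes $O_1\times\dots\times O_\ell$. Give each box its own coordinates $x_0,\dots,x_\ell\in I$, and identify the product of all these copies of $(I,\lambda)$ with $(I,\lambda)$. A step with parameter $\theta$ sets $y_j=x_{j-1}$ if $j\ge1$ and $\theta\in O_j$. It draws all other coordinates afresh, so it preserves the product measure. Since $O_j\cap O_{j+1}=\emptyset$, no value survives two steps with the same $\theta$. A word in a box gives $y_\ell=x_0$ in that box. The union of these countably many events is $\Pi$-null, and we conclude by (\ref{words}).

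2. For each $k\ge2$, consider the tree of strings $v$ over $\{1,\dots,k\}$ of length $0\le|v|\le k$ with no equal adjacent letters. Assign disjoint intervals $A_v\subset I$ to the vertices of all these trees. Do this so that the length of a parent interval is the square of the length of each of its children, and tree $k$ has total length at most $2^{-k}$. (Doubly exponential scales also appear in the examples of \cite{HK}.)

Fix $\theta$. In tree $k$, let $i=\lceil k\theta\rceil$, and match $v$ with its child $vi$ whenever $|v|<k$ and $v$ does not end in $i$. These pairs are disjoint. Let $b(x,y)=1/\lambda(A_{vi})$ on $A_v\times A_{vi}$ and on its transpose, for each pair, and let $b=0$ elsewhere. The function $r(x)=1-\int b(x,y)\,dy$ vanishes on the matched parents and lies in $[3/4,1]$ elsewhere. Also $Z=\int r\in[1/2,1]$. So
\[
c_\theta(x,y)=b(x,y)+r(x)r(y)/Z
\]
is a symmetric copula density. Write the corresponding sum of operators as $P=B+L$.

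On a matched rectangle the kernel of $B^3$ is $\lambda(A_v)/\lambda(A_{vi})^2=1$, and elsewhere it is $0$. In the identity $P^3=B^3+\sum_{j=0}^2B^jLP^{2-j}$, each term of the sum has kernel at most $1/Z\le2$. This gives the upper bound $7$. Next, $Pr\ge3/4$ on the matched parents, and $Pr\ge Lr\ge9/16$ elsewhere. The kernel of $P^3$ dominates that of $PLP$, which is $Pr(x)Pr(y)/Z\ge1/4$.

Start the chain of $C_\Lambda$ in the root interval of tree $k\ge n$. With probability $(1-1/k)^{n-1}$, no two consecutive values of $\lceil k\theta_s\rceil$, $s\le n$, coincide. In that case the chain descends the tree for $n$ steps. Thus $\phi_n\ge(1-1/k)^{n-1}-2^{-k}$, and we let $k\to\infty$.
\end{proof}

\subsection{Finite mixtures}

Let $k,m\ge2$, and let $a_1,\dots,a_k$ be positive weights with sum $1$. Denote by $R_n$ the probability that $n$ independent draws from these weights contain no run of $m$ equal values. The next theorem shows that waiting for such a run cannot be avoided, even for reversible components.

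\begin{theorem}\label{finite}
Let $0<\eps<1$ and $C=\sum_{i=1}^ka_iC_i$.
\begin{enumerate}
\item If $\beta_m(C_i)\le\eps$ for all $i$, then $\beta_n(C)\le R_n+\eps$ for all $n$.
\item There are symmetric copulas $C_i$, not depending on the weights, with $\rho_1(C_i)\le\eps$ and $\phi_m(C_i)\le\eps$, for which $\beta_n(C)\ge R_n$ for all $n$. For equal weights,
\[
\beta_n(C)\ge(1-k^{1-m})^n,\qquad\text{although}\qquad\rho_n(C)\le\eps^n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is the argument of \cite{L15}. By (F), $C_w$ is within $\eps$ of $\Pi$ when $w$ contains a run of length $m$, and we apply (\ref{words}).

For the second part, apply Theorem \ref{main} to a $k$-point set $\Theta$ and the set $\cL$ of words without such a run. Then $C^n(N)=R_n$ and $\rho_1(C)\le\eps$. For equal weights, the events that two successive draws agree are independent and have probability $1/k$. The absence of a run in a given window of length $m$ is a decreasing event in their indicators, of probability $1-k^{1-m}$. Decreasing events are positively correlated by Harris's inequality, so $R_n\ge(1-k^{1-m})^n$.
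\end{proof}

Longla (2015) \cite[Conclusion 10]{L15} asked whether interlaced $\rho$-mixing passes from a component to a finite mixture. It does not, even when all components have it. We use a standard example of $\rho$-mixing without absolute regularity (see Peyre \cite[Example 1.3.4]{Peyre}).

\begin{proposition}
There are two symmetric copulas with $\rho_n^*\to0$ such that every mixture of them with positive weights has $\rho_n^*=1$ for all $n$.
\end{proposition}

\begin{proof}
Identify $I$ with $\{-1,1\}^{\mathbb N}$. For $0<r<1$, let $C_r$ multiply the digits by independent signs of mean $r$. Each digit is a two-state chain with positive transition probabilities, so it satisfies $\rho_n^*\to0$ by Bradley (1997) \cite{B97}. By the Cs\'aki--Fischer theorem, so does $C_r$.

Mix $C_{1/2}$ and $C_{1/3}$, and let $\eta_t$ be the logarithm of the parameter used at step $t$. These variables are independent, identically distributed and nonconstant. By the strong law of large numbers, the averages of the digitwise products of $X_s$ and $X_t$ converge to $\exp(\eta_{s+1}+\dots+\eta_t)$. So, for $L>2n$, the sum $\eta_1+\dots+\eta_L$ is a function of $(X_0,X_L)$, and $\eta_{n+1}+\dots+\eta_{L-n}$ is a function of $(X_n,X_{L-n})$. Their correlation is $\sqrt{1-2n/L}$. Let $L\to\infty$.
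\end{proof}

\subsection{Applications}

\begin{enumerate}
\item \emph{Metropolis--Hastings with a random tuning parameter.} Fix a target density. At each step, draw $\theta$ from $\Lambda$ and make one Metropolis--Hastings move with a proposal density $q_\theta$. The copula of such a move is computed in \cite[Proposition 4]{L13}. If it is $\rho$-mixing, then its absolutely continuous part is nonzero, since otherwise the chain never moves. By part 1 of Theorem \ref{positive} and Lemma \ref{known}, the sampler is geometrically ergodic whenever a set of parameters of positive measure gives $\rho$-mixing. Uniform ergodicity, however, can be lost. The densities $c_\theta$ of Proposition \ref{limits} are symmetric proposals for the uniform target, and they are always accepted. Each gives $\phi_{3n}\le(3/4)^n$, while the randomized sampler has $\phi_n=1$ for all $n$.

\item \emph{Finite state spaces.} Take $k=2$, equal weights, $\eps=1/10$ and $n=2^{m-2}$ in Theorem \ref{finite}, so that $R_n\ge1/2$. Keep only finitely many blocks in the construction. This gives symmetric stochastic matrices $P_1$ and $P_2$, each within $1/10$ of uniform in total variation after $m$ steps from every state. For fixed $x$, the event that $y^{(j)}\in E_j(x^{(j)})$ for some retained block $j$ has uniform measure at most $1/100$. If enough blocks are kept, (\ref{b2}) gives this event probability at least $9/10$ under each word of length $n$ in $\cL$, uniformly in $x$. So after $2^{m-2}$ steps, $(P_1+P_2)/2$ is still at distance more than $2/5$ from uniform, whatever the initial state.
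\end{enumerate}

\end{document}
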